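# On regularity and finitely branched strong regularity

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We show that a (metrically) regular mapping between finite-dimensional spaces, if definable in an o-minimal structure, becomes strongly regular up to finite branching once superfluous solutions are discarded. More precisely, suppose that its graph is locally closed and that the regularity modulus is bounded on it. Then each point of the graph lies on a definable, relatively closed submapping which again has a bounded modulus and whose inverse is covered by finitely many Lipschitz functions. No convexity is assumed. For generalized equations with a smooth single-valued part and a definable set-valued part, we deduce a finite-valued implicit function theorem. We also obtain a local path-following scheme whose iterates stay within $O(h^4)$ of finitely many solution branches for all time. Examples show that branching is unavoidable, that definability cannot be dropped, and that Hölder regularity does not suffice.

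## 1. Introduction

We ask how much strong regularity is contained in a mapping which is only regular. A smooth mapping with a surjective derivative becomes strongly regular when restricted to a suitable affine subspace. For a non-smooth mapping $F:\mathbb R^m\rightrightarrows\mathbb R^d$ no restriction need have this effect, since $F^{-1}$ may have no continuous local selection at all.

The question is suggested by the work of Cibulka, Preininger and Roubal [1], who develop the two properties in parallel. Under strong regularity, their path-following schemes have uniquely determined iterates. Under regularity, each step may offer a continuum of candidates, and good ones are found by comparison with a given solution. One would like to discard almost all candidates in advance without losing regularity.

In the second section, we prove that this is possible for definable mappings, for example semialgebraic ones. In particular, let $F$ be definable and globally regular, with a non-empty closed graph. Then there are $N\in\mathbb N$ and a definable mapping $R:\mathbb R^d\times\mathbb R^m\rightrightarrows\mathbb R^m$, Lipschitz in the Hausdorff distance, such that
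$$R(y,a)\subset F^{-1}(y),\qquad 1\le \#R(y,a)\le N,\qquad a\in R(y,a)\ \text{ whenever } y\in F(a).\tag{1}$$
The local form of this statement characterizes the regularity of a definable mapping with a locally closed graph.

The closest earlier results restrict the values, the number of parameters, or the dimensions.

- Selection theorems of Bartle–Graves and Michael type [2,3] and Lipschitz parametrizations [4, Chapter 9] require convex values. The definable Lipschitz selections of [5] concern affine values.
- Lipschitz mappings of one real variable with compact values have Lipschitz selections [6,7]. This fails for two variables.
- For variational inequalities, which have as many equations as unknowns, regularity implies strong regularity in the smooth polyhedral case [8]. In the semialgebraic case, a lower semicontinuous solution mapping is finite-valued [9].

In (1), the sets $F^{-1}(y)$ may be non-convex, and their dimension and topology may change with $y$. We know of no earlier theorem giving even a continuous finite-valued selection in this setting. The proof uses a quantitative Sard estimate in the spirit of Yomdin [10] and Ioffe [11], and the quasi-convex decomposition of Kurdyka and Parusiński [12]. Its main step builds a finite system of hypersurfaces, transversal to the sets $F^{-1}(y)$, which end on one another.

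In the third section, we add a smooth perturbation which need not be definable, and apply the result to the predictor-corrector scheme of [1,13] and to periodic inputs. The fourth section contains the counterexamples.

**Basic notation.** All spaces carry the maximum norm, except in Section 4. We write $\mathbb B_r(x)$ for a closed ball and put $\operatorname{dist}(x,\emptyset):=\infty$. A mapping $F$ is *regular at $\bar x$ for* $\bar y\in F(\bar x)$ if, for some $\kappa>0$,
$$\operatorname{dist}(x,F^{-1}(y))\le\kappa\operatorname{dist}(y,F(x))$$
for all $(x,y)$ near $(\bar x,\bar y)$. The infimum of such $\kappa$ is $\operatorname{reg}(F;\bar x\,|\,\bar y)$. The mapping is *globally regular* if the inequality holds for all $(x,y)$. It is *strongly regular* at $\bar x$ for $\bar y$ if $F^{-1}$ has a single-valued Lipschitz localization there. Lipschitz continuity of a set-valued mapping refers to the Hausdorff distance. For $\Gamma\subset\mathbb R^d\times\mathbb R^m$ we write $z=(y,x)$ and $\Gamma_y:=\{x\mid (y,x)\in\Gamma\}$.

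The word *definable* refers to a fixed o-minimal expansion of the real field. From [14] we use definable choice, cell decomposition, and the $C^1$ monotonicity theorem, in which the number of intervals is bounded in definable families. A definable set has finitely many connected components, all definable. A definable subset with empty interior in a non-empty definable set has smaller dimension. We also need the following theorem from [12].

**(Q)** *For each $n$ there is $M$, depending on $n$ only, such that every definable subset of $\mathbb R^n$ is a finite union of definable sets $P$ in which any two points $q,q'$ are joined by a path in $P$ of length at most $M\|q-q'\|$.*

## 2. Regular submappings with finitely many branches

We work with the graph of $F^{-1}$ and with a pointwise form of regularity.

**Definition 2.1:** Let $L\ge1$. A set $\Gamma\subset\mathbb R^d\times\mathbb R^m$ is *$L$-open at* $(y,x)\in\Gamma$ if for each $y'$ close enough to $y$ there is $x'\in\Gamma_{y'}$ with $\|x'-x\|\le L\|y'-y\|$. It is *$L$-open* if this holds at all of its points. It is *admissible* if it is definable, locally closed, and $L$-open for some $L$.

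The next two lemmas are standard arguments of regularity theory, cf. [15].

**Lemma 2.2:** *Let $\Gamma$ be $L$-open and let $\Gamma\cap\mathbb B_r(\bar z)$ be closed. If $z=(y,x)\in\Gamma$ and $\|z-\bar z\|+L\|y'-y\|\le r$, then there is $x'\in\Gamma_{y'}$ with $\|x'-x\|\le L\|y'-y\|$.*

**Proof:** The pairs $(t,v)\in[0,1]\times\mathbb R^m$ with $v\in\Gamma_{y+t(y'-y)}$ and $\|v-x\|\le Lt\|y'-y\|$ form a non-empty compact set. Take a pair with the largest $t$. If $t<1$, then $L$-openness allows us to increase $t$. Hence $t=1$. ∎

The conclusion is the Aubin property of $y\mapsto\Gamma_y$, which is equivalent to regularity of the inverse with the same modulus [2, Section 3E]. Thus, for a definable $F$ with a locally closed graph, $\operatorname{gph}F^{-1}$ is admissible if and only if the regularity modulus is bounded on $\operatorname{gph}F$. If $\Gamma$ is non-empty, closed and $L$-open, then $y\mapsto\Gamma_y$ has non-empty values and is $L$-Lipschitz on $\mathbb R^d$.

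Let $\psi:\mathbb R^d\times\mathbb R^m\to\mathbb R$ be continuous and let $\delta>0$. We call $(y,x)\in\Gamma$ *$\delta$-critical for $\psi$* if $x$ is a local minimizer on $\Gamma_y$ of one of the two functions $\pm\psi(y,\cdot)+\delta\|\cdot-x\|$. The closure of the set of these points is denoted by $K(\psi,\delta)$. This set increases with $\delta$, and it does not change when a function of $y$ is added to $\psi$.

**Lemma 2.3:** *Let $(y,x)\in\Gamma$, let $\Gamma_y\cap\mathbb B_r(x)$ be closed, and let $|\psi(y,x)|<\delta r$. Then there is $x'\in\Gamma_y$ with*
$$|\psi(y,x')|+\delta\|x'-x\|\le|\psi(y,x)|$$
*such that either $\psi(y,x')=0$ or $(y,x')$ is $\delta$-critical for $\psi$.*

**Proof:** Let $x'$ minimize $|\psi(y,\cdot)|+\delta\|\cdot-x\|$ on $\Gamma_y\cap\mathbb B_r(x)$. The inequality holds, and so $\|x'-x\|<r$. By the triangle inequality, $x'$ is a local minimizer of $|\psi(y,\cdot)|+\delta\|\cdot-x'\|$ on $\Gamma_y$. If $\psi(y,x')\ne0$, then $\psi$ has constant sign near $(y,x')$, so this point is $\delta$-critical. ∎

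We now estimate the critical values. It is essential that the constant is independent of $\delta$.

**Lemma 2.4:** *Let $\Gamma$ be admissible and let $\psi$ be definable and Lipschitz. There is $C\ge1$ such that for all $\delta\in(0,1]$, all $\varepsilon,r>0$ and all $(y_0,x_0)$, the set*
$$\psi\big(K(\psi,\delta)\cap(\mathbb B_\varepsilon(y_0)\times\mathbb B_r(x_0))\big)$$
*is covered by at most $C$ intervals of total length at most $C(\delta r+\varepsilon)$.*

**Proof:** Let $\Gamma$ be $L$-open and let $\psi$ be $\Lambda$-Lipschitz. Let $\Sigma$ be the set of values of $\psi$ at those points of $\mathbb B_{2\varepsilon}(y_0)\times\mathbb B_{2r}(x_0)$ which are $\delta$-critical with the plus sign. The set in the statement lies in the union of $\operatorname{cl}\Sigma$ and its counterpart for the minus sign. By symmetry, it suffices to treat $\Sigma$.

For $t\in\Sigma$, choose such a point $(y(t),x(t))$ with value $t$, definably in $t$ and in all the parameters. There is $n$, independent of the parameters, such that $\Sigma$ consists of at most $n$ points and at most $n$ open intervals on which all coordinates of this curve are $C^1$ and monotone.

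Fix $t$ in one of these intervals. For small $s>0$, put $\Delta y:=y(t-s)-y(t)$ and $\Delta x:=x(t-s)-x(t)$. Lemma 2.2 gives $v\in\Gamma_{y(t)}$ with $\|v-x(t-s)\|\le L\|\Delta y\|$. Criticality implies
$$t\le\psi(y(t),v)+\delta\|v-x(t)\|\le t-s+\Lambda L\|\Delta y\|+\delta\big(\|\Delta x\|+L\|\Delta y\|\big).$$
Letting $s\downarrow0$, we obtain $1\le\delta\|\dot x(t)\|+(\Lambda+1)L\|\dot y(t)\|$. Since the coordinates are monotone, integration bounds the length of $\Sigma$ by $4nm\,\delta r+4nd(\Lambda+1)L\varepsilon$. ∎

The following lemma turns such estimates into Lipschitz functions.

**Lemma 2.5:** *Let $E\subset\mathbb R^d\times(0,\infty)\times\mathbb R^k$ be definable and let $c>0$. Suppose that, for all $y_0$ and all $\varepsilon_0>0$, the last component of any path in*
$$E\cap\big(\mathbb B_{\varepsilon_0}(y_0)\times(0,\varepsilon_0]\times\mathbb R^k\big)\tag{2}$$
*has a range of diameter at most $c\varepsilon_0$. Then there are finitely many definable Lipschitz functions $a_i:\mathbb R^d\to\mathbb R^k$ such that*
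$$\min_i\|v-a_i(y)\|\le(M+2)c\,\varepsilon\quad\text{for each }(y,\varepsilon,v)\in E,$$
*where $M$ is the constant in* (Q) *for $n=d+1$.*

**Proof:** We may assume that $E$ is a cell. Its fibres over $\mathbb R^{d+1}$ are then path-connected, and it has a continuous definable section $\mu$ over its projection to $\mathbb R^{d+1}$. Decompose this projection by (Q), and fix a non-empty piece $P$.

Let $q=(y,\varepsilon)$ and $q'=(y',\varepsilon')$ lie in $P$. Join them as in (Q), lift the path by $\mu$, and use the assumption with $y_0:=y$ and $\varepsilon_0:=\varepsilon+M\|q-q'\|$. With $c':=(M+1)c$, we get
$$\|\mu(q)-\mu(q')\|\le c'(\|y-y'\|+\varepsilon+\varepsilon').\tag{3}$$
As in McShane's extension formula, define coordinatewise
$$a(y):=\inf_{(y',\varepsilon')\in P}\big[\mu(y',\varepsilon')+c'\varepsilon'+c'\|y-y'\|\big].$$
By (3), the function $a$ is finite and $\|a(y)-\mu(y,\varepsilon)\|\le c'\varepsilon$ on $P$. It is definable and $c'$-Lipschitz. Finally, a path within one fibre gives $\|v-\mu(y,\varepsilon)\|\le c\varepsilon$ for each $(y,\varepsilon,v)\in E$. ∎

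Next, we find finitely many moving centres and radii which control all the critical points. The $j$th coordinate of $x$, viewed as a function of $z$, is denoted by $\pi_j$.

**Lemma 2.6:** *Let $\Gamma$ be admissible and let $b:\mathbb R^d\to\mathbb R^m$ be definable and Lipschitz. There are $\delta\in(0,1]$, $\alpha\in(0,1/8]$, and finite non-empty families of definable Lipschitz functions $a_i:\mathbb R^d\to\mathbb R^m$ and $\rho_l:\mathbb R^d\to\mathbb R$, with $b$ among the $a_i$, such that the functions*
$$\sigma(z):=\min_i\|x-a_i(y)\|,\qquad\tau(z):=\min_l|\sigma(z)-\rho_l(y)|,$$
$$u_j(z):=\min\{\sigma(z),\operatorname{dist}(z,K(\pi_j,\delta))\},\qquad j=1,\dots,m,$$
*satisfy*

(i) *$\max_j u_j\ge3\alpha\sigma$ on $\mathbb R^d\times\mathbb R^m$;*

(ii) *$\tau\le\sigma/8$ on $K(\sigma,\delta)$.*

**Proof:** Let $C$ serve in Lemma 2.4 for all the $\pi_j$. Put $\delta_1:=1/(2C)$ and
$$\varphi:=\max_j\operatorname{dist}(\cdot,K(\pi_j,\delta_1)),\qquad E:=\{(y,\varepsilon,x)\mid\varepsilon>0,\ \varphi(y,x)\le\varepsilon\}.$$
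Consider a path in (2) whose last component starts at $x_0$ and has a range of diameter $D$. For some $j$, its $j$th coordinate fills an interval of length $D$. Each point $(y,x)$ of the path is within $\varepsilon_0$ of
$$K(\pi_j,\delta_1)\cap\big(\mathbb B_{2\varepsilon_0}(y_0)\times\mathbb B_{D+\varepsilon_0}(x_0)\big).$$
Lemma 2.4 gives $D\le C(\delta_1(D+\varepsilon_0)+2\varepsilon_0)+2C\varepsilon_0$, that is, $D\le(8C+1)\varepsilon_0$.

Take the functions $a_i$ provided by Lemma 2.5 and add $b$ to them. Then $\sigma\le C'\varphi$ for some constant $C'$. Hence there is $\alpha\in(0,1/8]$ such that (i) holds for every $\delta\le\delta_1$.

The function $\sigma$ is now fixed. Let $n$ be the number of the $a_i$, let $\Lambda$ be their common Lipschitz constant, and let $C''$ serve in Lemma 2.4 for $\sigma$. For $\delta\le\delta_1$, consider
$$E:=\{(y,\delta\sigma(z),\sigma(z))\mid z=(y,x)\in K(\sigma,\delta),\ \sigma(z)>0\}.$$
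Every point of (2) comes from some $z$ with $x\in\bigcup_i\mathbb B_r(a_i(y_0))$, where $r:=\varepsilon_0/\delta+\Lambda\varepsilon_0$. By Lemma 2.4, the assumption of Lemma 2.5 holds with $c:=nC''(2+\Lambda)$, which is independent of $\delta$. Choose $\delta\le\delta_1$ with $(M+2)c\delta\le1/8$. The functions provided by Lemma 2.5, together with the zero function, form a family $\rho_l$ satisfying (ii). ∎

The main step lowers the dimension of the fibres.

**Proposition 2.7:** *Let $\Gamma$ and $b$ be as in Lemma 2.6. There is a closed definable set $W\supset\operatorname{gph}b$ such that $\Gamma':=\Gamma\cap W$ is admissible and*
$$\dim\Gamma'_y\le\max\{\dim\Gamma_y-1,0\}\quad\text{for each }y\in\mathbb R^d.$$

**Proof:** We use the objects from Lemma 2.6. Put
$$\eta:=\delta/2,\qquad\theta:=\alpha\eta/16,\qquad\mathcal W:=\{0,\sigma,\tau,u_1,\dots,u_m\}.$$
Every $w\in\mathcal W$ is definable, Lipschitz in $z$, and $1$-Lipschitz in $x$.

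*Step 1: walls.* A *wall of type $j$* is the zero set $H$ of a function
$$\chi(z):=\big(x-a_i(y)\big)_j+\eta w(z)-k\theta\rho_l(y),$$
where $i$ and $l$ are arbitrary, $w\in\mathcal W$, and $k$ is an integer with $|k|\le4/\theta+2$. For such a wall, put $O_H:=\{u_j>0\}$.

A *radial wall* is the zero set $H$ of $\chi:=\sigma-2\rho_l$ or of $\chi:=\sigma-\frac23\rho_l$. For such a wall, put $O_H:=\{\sigma>0,\ \tau>\sigma/8\}$. The radial walls cover $\{\tau=\sigma/2\}$ and lie in $\{\tau\le\sigma/2\}$.

Each wall is considered together with its function $\chi$. There are finitely many walls, and the sets $O_H$ are open. Moreover,
$$\text{no point of }\Gamma\cap O_H\text{ is }\eta\text{-critical for }\chi.\tag{4}$$
Indeed, for a wall of type $j$ such a point would be $\delta$-critical for $\pi_j$, so $u_j$ would vanish there. For a radial wall, (4) follows from Lemma 2.6(ii).

Let $H_j$ be the union of the walls of type $j$, and define the closed set
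$$W_0:=\{\sigma=0\}\cup\{\tau=\sigma/2\}\cup\bigcup_j\big(H_j\cap\{\tau\le\sigma/2,\ u_j\ge2\alpha\sigma\}\big).$$
The connected components of the open set $\{\tau<\sigma/2\}\setminus W_0$ will be called *chambers*. They are open, definable and finite in number, and their boundaries lie in $W_0$.

*Step 2: on each chamber, $\tau/\sigma$ and all the $u_j/\sigma$ have oscillation at most $\alpha$.* Consider any $z_0=(y_0,x_0)$ with $\tau(z_0)<\sigma(z_0)/2$, and put $\sigma_0:=\sigma(z_0)$. Choose $i$ and $l$ attaining the minima in $\sigma(z_0)$ and $\tau(z_0)$, and choose $j$ with $u_j(z_0)\ge3\alpha\sigma_0$. Write
$$\rho:=\rho_l,\qquad\xi_w(z):=(x-a_i(y))_j+\eta w(z).$$
Then $\sigma_0/2\le\rho(y_0)\le3\sigma_0/2$ and $|\xi_w(z_0)|\le2\sigma_0\le4\rho(y_0)$. Hence there are integers $k_w$ with $|k_w|\le4/\theta+1$ and
$$|\xi_w(z_0)-k_w\theta\rho(y_0)|\le\theta\rho(y_0)/2\quad\text{for each }w\in\mathcal W.\tag{5}$$
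The open set
$$G:=\{z\mid|\xi_w(z)-k_w\theta\rho(y)|<\theta\rho(y)\text{ for each }w\in\mathcal W\}$$
contains $z_0$, and its boundary lies in $H_j$.

Since $\xi_w-\xi_0=\eta w$, we have $|\eta w-(k_w-k_0)\theta\rho|\le2\theta\rho$ on $\operatorname{cl}G$. Comparing this with the same inequality at $z_0$, we get
$$\Big|w-\frac{w(z_0)}{\rho(y_0)}\rho\Big|\le\frac{4\theta}{\eta}\rho=\frac\alpha4\rho\quad\text{on }\operatorname{cl}G.$$
For $w=\sigma$ this gives $\sigma\ge\rho/2$. As $0\le w(z_0)\le\sigma_0$, the estimates for $w$ and for $\sigma$ together yield
$$\Big|w-\frac{w(z_0)}{\sigma_0}\sigma\Big|\le\frac\alpha2\rho\le\alpha\sigma\quad\text{on }\operatorname{cl}G.\tag{6}$$
In particular, $u_j\ge2\alpha\sigma$ on $\operatorname{cl}G$. Therefore every boundary point of $G$ with $\tau\le\sigma/2$ belongs to $W_0$. If $z_0$ lies in a chamber, this chamber misses the boundary of $G$ and so is contained in $G$. Now (6) proves the claim.

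*Step 3: the set $W$.* Let $W$ be the union of $W_0$ and all the sets $H\cap D$, where $H$ is a wall and $D$ is a chamber contained in $O_H$. This set is definable and contains $\operatorname{gph}b$. It is closed because the boundaries of the chambers lie in $W_0$. We claim:

$(*)$ *Each $z\in W$ with $\sigma(z)>0$ lies on a wall $H$ such that $z\in O_H$ and $W$ contains a neighbourhood of $z$ in $H$.*

This is clear if $z$ lies in a chamber, so let $z\in W_0$.

If $\tau(z)=\sigma(z)/2$, take a radial wall $H$ through $z$. By Step 2, we have $\tau/\sigma\ge1/2-\alpha>1/8$ on every chamber whose closure contains $z$.

Otherwise, $\tau(z)<\sigma(z)/2$ and $z$ lies on a wall $H$ of some type $j$ with $u_j(z)\ge2\alpha\sigma(z)$. By Step 2, we have $u_j/\sigma\ge\alpha$ on every chamber whose closure contains $z$.

In both cases, $O_H$ contains $z$ and all these chambers. Also, each point of $H$ close enough to $z$ satisfies $\tau\le\sigma/2$. Such a point lies either in $W_0$ or in one of these chambers, and hence in $W$. This proves $(*)$.

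*Step 4: $\Gamma'$ is admissible.* Clearly, $\Gamma'$ is definable and locally closed. Let $\Gamma$ be $L$-open, and let $\Lambda$ be a Lipschitz constant of $\sigma$ and of all the functions $\chi$. We show that $\Gamma'$ is $L'$-open with $L':=L(1+2\Lambda/\delta)$.

Fix $\bar z=(\bar y,\bar x)\in\Gamma'$. For $y$ close to $\bar y$, choose $x\in\Gamma_y$ with $\|x-\bar x\|\le L\|y-\bar y\|$. All the points constructed below tend to $\bar z$ as $y\to\bar y$. So the local closedness of $\Gamma$ allows us to use Lemma 2.3.

Suppose first that $\sigma(\bar z)>0$. Take the wall $H$ from $(*)$, with its function $\chi$. Then $|\chi(y,x)|\le\Lambda L\|y-\bar y\|$. Lemma 2.3 and (4) give $x'\in\Gamma_y$ with $\chi(y,x')=0$ and $\|x'-x\|\le|\chi(y,x)|/\eta$. By $(*)$ we have $(y,x')\in W$, and $\|x'-\bar x\|\le L'\|y-\bar y\|$.

Suppose now that $\sigma(\bar z)=0$. Then $s:=\sigma(y,x)\le\Lambda L\|y-\bar y\|$, so it suffices to find a point of $\Gamma'_y$ within $2s/\delta$ of $x$. Lemma 2.3, applied to $\sigma$, gives $z_0=(y,x_0)\in\Gamma$ with $\|x_0-x\|\le s/\delta$ and $\sigma_0:=\sigma(z_0)\le s$. If $\sigma_0=0$, then $z_0\in W$ and we are done. Otherwise $z_0$ is $\delta$-critical for $\sigma$, and so $\tau(z_0)\le\sigma_0/8$.

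Use the notation of Step 2 for this $z_0$. Put $\chi:=\xi_0-k_0\theta\rho$ and $r:=\alpha\sigma_0/4$. By (5),
$$|\chi(z_0)|\le\theta\sigma_0<\delta r.$$
The function $\chi-\pi_j$ depends on $y$ only, and $u_j(z_0)>r$. Thus $\mathbb B_r(z_0)$ contains no $\delta$-critical point for $\chi$. Lemma 2.3 gives $z'=(y,x')\in\Gamma\cap H_j$ with $\|x'-x_0\|\le r$. Since $r\le\sigma_0/32$, we have
$$\tau(z')\le\frac{\sigma_0}8+r\le\frac{\sigma_0-r}2\le\frac{\sigma(z')}2,\qquad u_j(z')\ge3\alpha\sigma_0-r\ge2\alpha(\sigma_0+r)\ge2\alpha\sigma(z').$$
Hence $z'\in W_0$, and $\|x'-x\|\le s/\delta+r\le2s/\delta$.

*Step 5: dimension.* By $(*)$, the set $\Gamma'_y$ is covered by the points $a_i(y)$ and the finitely many sets
$$\{x\in\Gamma_y\mid(y,x)\in H\cap O_H\}.$$
Each of these sets has empty interior in $\Gamma_y$. Indeed, $\chi(y,\cdot)$ would vanish on $\Gamma_y$ near an interior point, which would make that point $\eta$-critical, contrary to (4). The dimension estimate follows. ∎

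We can now prove the main result.

**Theorem 2.8:** *Let $F:\mathbb R^m\rightrightarrows\mathbb R^d$ be definable with a locally closed graph, and let $\operatorname{reg}(F;x\,|\,y)$ be bounded on $\operatorname{gph}F$. Let $b:\mathbb R^d\to\mathbb R^m$ be definable and Lipschitz. Then there are a definable mapping $F_0:\mathbb R^m\rightrightarrows\mathbb R^d$, a constant $L\ge1$, and definable $L$-Lipschitz functions $s_1,\dots,s_N:\mathbb R^d\to\mathbb R^m$ such that*

(i) *$\operatorname{gph}F_0$ is a relatively closed subset of $\operatorname{gph}F$;*

(ii) *$\operatorname{gph}F_0^{-1}$ is $L$-open, and thus $\operatorname{reg}(F_0;x\,|\,y)\le L$ on $\operatorname{gph}F_0$;*

(iii) *$F_0^{-1}(y)\subset\{s_1(y),\dots,s_N(y)\}$ for each $y$;*

(iv) *$y\in F_0(b(y))$ whenever $y\in F(b(y))$.*

**Proof:** Apply Proposition 2.7 $m$ times, starting from $\operatorname{gph}F^{-1}$ and keeping the same $b$. We obtain an admissible, relatively closed subset $\Gamma$ with finite fibres which contains $\operatorname{gph}F^{-1}\cap\operatorname{gph}b$. Define $F_0$ by $\operatorname{gph}F_0^{-1}:=\Gamma$. Then (i), (ii) and (iv) hold.

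Apply Lemma 2.6 to this $\Gamma$. Every point of $\Gamma$ is isolated in its fibre, and so is $\delta$-critical for every $\pi_j$. Lemma 2.6(i) therefore gives $\sigma=0$ on $\Gamma$. This is (iii) with $s_i:=a_i$, after increasing $L$ if necessary. ∎

Taking $b$ constant, we can make $F_0$ pass through any given point of $\operatorname{gph}F$. Each mapping $s_i^{-1}$ is strongly regular, so $F_0$ is a regular mapping assembled from pieces of finitely many strongly regular ones. The submappings through different points can be chosen to form one Lipschitz family.

**Corollary 2.9:** *Let $F:\mathbb R^m\rightrightarrows\mathbb R^d$ be definable.*

(i) *If $F$ is globally regular and has a non-empty closed graph, then there is a definable Lipschitz mapping $R$ on $\mathbb R^d\times\mathbb R^m$ satisfying* (1).

(ii) *Let $\operatorname{gph}F$ be locally closed at its point $(\bar x,\bar y)$. Then $F$ is regular at $\bar x$ for $\bar y$ if and only if there are $\beta>0$, $L\ge1$, an $L$-Lipschitz mapping $R$ and $L$-Lipschitz functions $s_1,\dots,s_N$, all defined on $\mathbb B_\beta(\bar y)\times\mathbb B_\beta(\bar x)$, such that* (1) *holds there and*
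$$R(y,a)\subset\{s_1(y,a),\dots,s_N(y,a)\},\qquad R(\bar y,\bar x)=\{\bar x\}.$$

**Proof:** For (i), apply Theorem 2.8 to the mapping $x\mapsto F(x)\times\mathbb R^m$ with $b(y,a):=a$. Put $R:=F_0^{-1}$ and use Lemma 2.2.

For (ii), suppose that $F$ is regular at $\bar x$ for $\bar y$. Intersect its graph with an open ball around $(\bar x,\bar y)$ in which it is relatively closed and the modulus is bounded. The same construction gives $L$-Lipschitz functions $s_i$ and a mapping $\widetilde R$ with a locally closed, $L$-open graph.

Choose $r>0$ such that every value $s_i(\bar y,\bar x)$ other than $\bar x$ lies outside $\mathbb B_{2r}(\bar x)$. Put $R:=\widetilde R\cap\mathbb B_r(\bar x)$. If $3L\beta\le r$, then the values of $R$ on $\mathbb B_\beta(\bar y)\times\mathbb B_\beta(\bar x)$ lie in $\mathbb B_{L\beta}(\bar x)$. For small $\beta$, Lemma 2.2 applies at all the corresponding points of the graph, and the points it produces lie in $\mathbb B_{3L\beta}(\bar x)$. Thus $R$ is $L$-Lipschitz. Its values are non-empty because $R(\bar y,\bar x)=\{\bar x\}$, and the remaining properties are inherited from $\widetilde R$.

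Conversely, let $y,y'\in\mathbb B_\beta(\bar y)$ and $a\in F^{-1}(y)\cap\mathbb B_\beta(\bar x)$. Then
$$\operatorname{dist}(a,F^{-1}(y'))\le\operatorname{dist}(a,R(y',a))\le L\|y-y'\|,$$
which is the Aubin property of $F^{-1}$. ∎

## 3. Path-following for generalized equations

In this section, $F:\mathbb R^m\rightrightarrows\mathbb R^d$ is definable and has a closed graph. The single-valued functions need not be definable. We use Nadler's fixed point argument [16], together with a count of the fixed points.

**Lemma 3.1:** *Let $B\subset\mathbb R^m$ be a closed ball and let $\Phi:B\rightrightarrows B$ be $\frac12$-Lipschitz. Suppose that $\emptyset\ne\Phi(u)\subset\{\phi_1(u),\dots,\phi_N(u)\}$ on $B$, where the functions $\phi_i:B\to\mathbb R^m$ are $\frac12$-Lipschitz. Then $\operatorname{Fix}\Phi:=\{u\mid u\in\Phi(u)\}$ has between $1$ and $N$ points, and*
$$\operatorname{dist}(u,\operatorname{Fix}\Phi)\le2\operatorname{dist}(u,\Phi(u))\le3\operatorname{dist}(u,\operatorname{Fix}\Phi)\quad\text{for each }u\in B.$$

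**Proof:** Start at $u_0:=u$, and let $u_{k+1}$ be a point of $\Phi(u_k)$ nearest to $u_k$. Each step is at most half as long as the previous one. Hence the sequence converges to a fixed point, and the first inequality follows. For any fixed point $v$ we have $\operatorname{dist}(u,\Phi(u))\le\frac32\|u-v\|$, which gives the second one. Finally, each $\phi_i$ has at most one fixed point. ∎

First, we consider the constraint appearing in the differential generalized equations of [1].

**Theorem 3.2:** *Let $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^d$ be continuously differentiable, and put $S(x):=\{u\mid0\in f(x,u)+F(u)\}$. Suppose that*
$$\mathcal G(u):=f(\bar x,\bar u)+\nabla_uf(\bar x,\bar u)(u-\bar u)+F(u)$$
*is regular at $\bar u$ for $0$. Then there are $N\in\mathbb N$ and a Lipschitz mapping $Q$ on a neighbourhood of $(\bar x,\bar u)$ such that, on this neighbourhood,*
$$Q(x,a)\subset S(x),\qquad1\le\#Q(x,a)\le N,\qquad a\in Q(x,a)\ \text{ whenever }a\in S(x).$$

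**Proof:** Take $R$, $\beta$, $L$, $N$ from Corollary 2.9(ii) for $\mathcal G$, and put
$$g(x,u):=f(x,u)-f(\bar x,\bar u)-\nabla_uf(\bar x,\bar u)(u-\bar u).$$
Choose $r\in(0,\beta]$ and $\nu\ge1$ such that $g$ is $\nu$-Lipschitz in $x$ and $1/(2L)$-Lipschitz in $u$ on $\mathbb B_r(\bar x)\times\mathbb B_r(\bar u)$.

Let $(x,a)$ be within $r/(2L\nu)$ of $(\bar x,\bar u)$. Then $\|g(x,u)\|\le r/L$ for $u\in B:=\mathbb B_r(\bar u)$. Hence $\Phi_{x,a}(u):=R(-g(x,u),a)$ maps $B$ into $B$ and satisfies the assumptions of Lemma 3.1.

Put $Q(x,a):=\operatorname{Fix}\Phi_{x,a}$. The first inequality of Lemma 3.1 shows that $Q$ is $2L\nu$-Lipschitz. The other assertions follow from that lemma and (1), since $u\in S(x)$ if and only if $-g(x,u)\in\mathcal G(u)$. ∎

Now consider the parametric generalized equation
$$p(t)\in f(u(t))+F(u(t)),\qquad t\ge0,$$
with $f:\mathbb R^m\to\mathbb R^d$. On the grid $t_i:=ih$, the predictor-corrector scheme of [1, (30)], which extends that of [13], reads
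$$\begin{cases}e_i\in f(u_i)+\nabla f(u_i)(v_{i+1}-u_i)+F(v_{i+1}),\\ p(t_{i+1})\in f(v_{i+1})+\nabla f(v_{i+1})(u_{i+1}-v_{i+1})+F(u_{i+1}),\end{cases}\tag{7}$$
where $e_i\in\mathbb B_{\Delta h^2}(p(t_{i+1}))$. By [1, Theorem 3.6], under regularity some run of (7) tracks a given Lipschitz solution on a bounded interval. We show that, near a regular point, one rule for solving the subproblems serves all inputs and all times.

**Theorem 3.3:** *Let $f$ have a locally Lipschitz derivative, and let $\mathcal G:=f(\bar u)+\nabla f(\bar u)(\cdot-\bar u)+F$ be regular at $\bar u$ for $\bar p$. Then there are $\gamma>0$, $N\in\mathbb N$, a ball $B$ around $\bar u$, a Lipschitz mapping $Z:\mathbb B_\gamma(\bar p)\rightrightarrows B$ with*
$$Z(y)\subset(f+F)^{-1}(y),\qquad1\le\#Z(y)\le N,\qquad Z(\bar p)=\{\bar u\},$$
*and a function $\mathcal N:B\times\mathbb B_\gamma(\bar p)\to B$ with the following property.*

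*For all $\lambda,\Delta>0$ there are $c,h_0>0$ such that, for each $\lambda$-Lipschitz $p:[0,\infty)\to\mathbb B_{\gamma/2}(\bar p)$, each $h\in(0,h_0]$, any $e_i\in\mathbb B_{\Delta h^2}(p(t_{i+1}))$, and each $u_0\in B$ with $\operatorname{dist}(u_0,Z(p(0)))\le h$, the points*
$$v_{i+1}:=\mathcal N(u_i,e_i),\qquad u_{i+1}:=\mathcal N(v_{i+1},p(t_{i+1}))$$
*satisfy* (7) *and*
$$\sup_{i\ge1}\operatorname{dist}\big(u_i,Z(p(t_i))\big)\le ch^4.$$

**Proof:** Take $R$, $\beta$, $L$, $N$ from Corollary 2.9(ii) for $\mathcal G$. Put
$$g(u):=f(u)-f(\bar u)-\nabla f(\bar u)(u-\bar u),\qquad g_v(u):=g(v)+\nabla g(v)(u-v).$$
Choose $r\in(0,\beta]$ such that $\|\nabla g\|\le1/(6L)$ on $B:=\mathbb B_r(\bar u)$. Let $\ell>0$ be a Lipschitz constant of $\nabla g$ on $B$, and let $\gamma:=r/(2L)$. For $u,v\in B$, both $g(u)$ and $g_v(u)$ have norm at most $\gamma$. So, for $y\in\mathbb B_\gamma(\bar p)$ and $v\in B$, Lemma 3.1 applies to
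$$\Phi_y(u):=R(y-g(u),\bar u)\qquad\text{and}\qquad\Phi_{y,v}(u):=R(y-g_v(u),\bar u).$$

Put $Z(y):=\operatorname{Fix}\Phi_y$. This mapping is $2L$-Lipschitz, and its values consist of between $1$ and $N$ solutions of $y\in f(u)+F(u)$. Each $u\in Z(\bar p)$ satisfies $\|u-\bar u\|\le L\|g(u)\|\le\|u-\bar u\|/6$, so $Z(\bar p)=\{\bar u\}$.

Let $u=\mathcal N(v,y)$ be a point of $\operatorname{Fix}\Phi_{y,v}$ nearest to $v$. Then $y\in f(v)+\nabla f(v)(u-v)+F(u)$, which gives (7). Since $\Phi_{y,v}(v)=\Phi_y(v)$, Lemma 3.1 yields $\|u-v\|\le3\operatorname{dist}(v,Z(y))$. It also yields
$$\operatorname{dist}(u,Z(y))\le2L\|g(u)-g_v(u)\|\le L\ell\|u-v\|^2\le q\operatorname{dist}(v,Z(y))^2,\tag{8}$$
where $q:=9L\ell$.

Put $c_1:=1+2L(\lambda+\Delta)$, $c_2:=qc_1^2+2L\Delta$ and $c:=qc_2^2$. Choose $h_0\le1$ with $ch_0^3\le1$ and $\Delta h_0^2\le\gamma/2$. Suppose that $\operatorname{dist}(u_i,Z(p(t_i)))\le h$. Then $\operatorname{dist}(u_i,Z(e_i))\le c_1h$, and two applications of (8) give
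$$\operatorname{dist}\big(v_{i+1},Z(p(t_{i+1}))\big)\le c_2h^2,\qquad\operatorname{dist}\big(u_{i+1},Z(p(t_{i+1}))\big)\le ch^4\le h.$$
Induction finishes the proof. ∎

The error here is measured from the finite set $Z(p(t_i))$, not from a prescribed trajectory. Whenever the input returns to a value at a grid point, the iterate returns to within $ch^4$ of one of at most $N$ fixed solutions. Exact solutions have a similar property.

**Corollary 3.4:** *Let $F$ be definable and globally regular, with a non-empty closed graph. There are $N\in\mathbb N$ and $C>0$ such that, for each continuous $T$-periodic $p:\mathbb R\to\mathbb R^d$, the inclusion $p(t)\in F(u(t))$ has a $kT$-periodic solution, with $k\in\{1,\dots,N\}$, satisfying*
$$\|u(t)-u(s)\|\le C\operatorname{diam}p([s,t])\quad\text{whenever }s\le t.$$

**Proof:** Let $Z:=R(\cdot,0)$, where $R$ is the $L$-Lipschitz mapping from Corollary 2.9(i). Fix $u_0\in Z(p(0))$ and a uniform grid on $[0,T]$. Let $u_{i+1}$ be a point of $Z(p(t_{i+1}))$ nearest to $u_i$.

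For $i<j$, put $D:=\operatorname{diam}p([t_i,t_j])$. The polygonal line through $u_i,\dots,u_j$ is connected and lies in the balls of radius $2LD$ around the points of $Z(p(t_i))$. So its diameter is at most $4NLD$. Refining the grid and using the Arzelà–Ascoli theorem, we obtain a continuous selection of $Z\circ p$ on $[0,T]$ starting at $u_0$.

Choose one such selection for each $u_0$. The endpoints define a self-map of $Z(p(0))$, which has a cycle of length $k\le N$. Concatenation along this cycle gives a continuous $kT$-periodic solution. The connected set $u([s,t])$ lies in at most $N$ balls of radius $L\operatorname{diam}p([s,t])$, so $C:=2NL$ works. ∎

## 4. The role of the assumptions

In this section we use Euclidean norms and identify $\mathbb R^2$ with $\mathbb C$.

**Example 4.1:** *Branching is unavoidable.* For an integer $k\ge2$, consider the semialgebraic mappings
$$F_1(x):=\frac{x^k}{|x|^{k-1}}\ \text{ on }\mathbb C,\qquad F_2(x):=\frac{(2x_1\overline{x_2},\ |x_1|^2-|x_2|^2)}{\|x\|}\ \text{ on }\mathbb C^2,$$
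both extended by zero at the origin. They are positively homogeneous, norm-preserving surjections onto $\mathbb R^2$ and $\mathbb R^3$, respectively, and they are submersions away from the origin. By Lemma 2.2, both are globally regular.

Over a circle centred at the origin, the graph of a Hausdorff continuous $Z\subset F_1^{-1}$ with non-empty values is open and closed in a connected $k$-fold covering. Hence $N\ge k$, so $N$ cannot be bounded in terms of the dimensions.

All the sets $F_2^{-1}(y)$ are connected. Nevertheless, $F_2^{-1}$ has no continuous selection near the origin, because the Hopf bundle has no section.

**Example 4.2:** *Definability cannot be dropped.* Let $r_k:=2^k$ for $k\in\mathbb Z$. For $y=|y|e^{i\vartheta}$ with $r_k<|y|<2r_k$, put
$$\omega(y):=\tfrac12\min\{|y|-r_k,\ 2r_k-|y|\},\qquad S(y):=\Big\{x\in\mathbb R\ \Big|\ \operatorname{dist}\Big(x-\frac{r_k\vartheta}{2\pi},\,r_k\mathbb Z\Big)\ge\omega(y)\Big\}.$$
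For all other $y$, put $\omega(y):=0$ and $S(y):=\mathbb R$. The graph of $S$ is closed.

In each annulus, $S(y)$ consists of intervals whose endpoints are locally $1$-Lipschitz in $y$. If $\omega(y)=0$, then $\operatorname{dist}(x,S(y'))\le\omega(y')\le|y'-y|$ for all $x$ and $y'$. Thus $\operatorname{gph}S$ is $1$-open, and $F:=S^{-1}$ is globally regular.

Suppose that, near the origin, there is a Hausdorff continuous $Z\subset S$ with non-empty finite values. For a small $r_k$, the continuous function
$$\vartheta\longmapsto\max Z\big(\tfrac32r_ke^{i\vartheta}\big)-\frac{r_k\vartheta}{2\pi}$$
avoids $r_k\mathbb Z$. Yet its values at $0$ and $2\pi$ differ by $r_k$, a contradiction.

**Example 4.3:** *Hölder regularity does not suffice.* We use a semialgebraic version of the classical circle with a rotating gap, cf. [6]. Let $\mathbb S$ be the unit circle and let $k\in\mathbb N$. Put $S(0):=\mathbb S$ and
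$$S(y):=\big\{x\in\mathbb S\ \big|\ |x-y/|y||\ge|y|^k\big\}\quad\text{for }0<|y|\le1.$$
For $y\ne0$ and $|y'|\le|y|$, the Hausdorff distance between $S(y)$ and $S(y')$ is at most a constant times
$$\min\{|y|^k,\ |y-y'|/|y|\}\le|y-y'|^{k/(k+1)}.$$
Thus $S^{-1}$ is Hölder regular near $y=0$, with an exponent as close to one as we wish.

Suppose that $Z\subset S$ is Hausdorff continuous near the origin and has non-empty finite values. Choose a closed proper arc $I$ which meets $Z(0)$ and whose endpoints are not in $Z(0)$. For small $y$, the last point $s(y)$ of $Z(y)\cap I$ along $I$ exists and depends continuously on $y$. For small $\varepsilon>0$, the self-map $x\mapsto s(\varepsilon x)$ of $I$ has a fixed point $x$. Then $x\in S(\varepsilon x)$, a contradiction.

The proof of Theorem 2.8 gives no practical bounds on $N$ and $L$. We do not know whether $L$ can always be taken arbitrarily close to the larger of $1$ and the supremum of the regularity moduli of $F$, at the cost of more branches.
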